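# The Small-Patch Limit of Domain Decomposition for Integer Optimal Control with Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch methods for integer optimal control with total variation regularization are known to have stationary accumulation points when the cover of the domain is fixed. Their subproblems are cheap only if the patches are small. We ask what these methods do as the patch size tends to zero.

We prove that under random or cyclic patch selection the iteration turns into a forced mean curvature flow, in every dimension $d\ge2$. The cover and the selection rule survive only through a friction coefficient, given by the tangential Dirichlet energy of a partition of unity. The limit is obtained in the viscosity sense, without smoothness assumptions on the interfaces. It yields asymptotic iteration counts with their constants. In particular, cyclic selection is at most twice as fast as random selection, and it attains this factor for cubes in the limit of thin overlap.

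## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open, and convex, let $\alpha>0$, and let $W=\{w_1<\dots<w_M\}\subset\mathbb Z$. We study patch methods for
$$
\min_w\ J(w):=F(w)+\alpha\operatorname{TV}(w)\quad\text{s.t.}\quad w(x)\in W\text{ for a.e. }x\in\Omega. \tag{P}
$$
The SLIP method [14, 16] linearizes $F$ and minimizes the resulting model in an $L^1$ trust region. These subproblems become expensive integer programs after discretization. Baraldi and Manns [2] therefore cover $\Omega$ by overlapping patches $D$ and solve
$$
\min_v\ (\nabla F(w),v)_{L^2}+\alpha\operatorname{TV}(v)\quad\text{s.t.}\quad v\in W\text{ a.e.},\quad v=w\text{ outside }D,\quad\|v-w\|_{L^1}\le\Delta. \tag{TRP}
$$
They show that their greedy method, block-SLIP, has stationary accumulation points, and they observe large speedups once the patches are small enough. Baraldi, Manns, Mösezahl, and Severitt [3] extend the convergence result to random selection. Both theorems concern a fixed cover. They do not describe the path of the iterates, the number of subproblems needed, or the influence of overlap and selection order. This leads to our question: *what does the method turn into as the patches shrink?*

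Several earlier results suggest a curvature flow. Relaxation methods for linear equations have been read as time stepping at least since Garabedian [9]. Shortening a curve inside one small disk after another is the disk flow of Hass and Scott [12], a descendant of Birkhoff's curve shortening. The planar zero-temperature Ising model, a random local minimization of lattice perimeter, has an anisotropic curve shortening limit [13]. We know of no such limit theorem for patchwise minimization of Euclidean perimeter.

Minimizing movements [1] and median filters [20] also approximate mean curvature flow, but each of their steps is consistent with the flow. A patch step is not. It moves the interface by an amount that varies across the patch and leaves a kink at the patch boundary. A velocity emerges only after averaging over many steps and over the traces of the patches on the interface. The closest work on this kind of averaging is Morfe's homogenization of interface motions with periodic mobility [17, 18]. There the mobility is a given function, whereas here it has to be extracted from the algorithm.

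### 1.1 Contribution

We scale a periodic cover by $\rho$ and let one sweep over the patches take time $\rho^2$. As $\rho\to0$, each superlevel set of the iterates moves by
$$
\beta(\nu)\,V=-H-\alpha^{-1}\nabla F(w) \tag{1.1}
$$
and meets $\partial\Omega$ orthogonally. Here $\nu$ is the outer normal, $V$ the normal velocity, and $H=\operatorname{div}\nu$. For uniformly random selection,
$$
\beta(\nu)=\inf\Big\{\sum_i\int_{\mathbb T^d}|\nabla\theta_i|^2-(\nu\cdot\nabla\theta_i)^2\ \Big|\ (\theta_i)_i\text{ a partition of unity subordinate to the cover}\Big\}. \tag{1.2}
$$
For cyclic selection, $\beta$ is given by a nonsymmetric version of this problem. The results are as follows.

- The upper and lower limits of the iterates satisfy (1.1) in the viscosity sense for all times, with the corresponding limits of $\nabla F$ as forcing (Theorem 5.1).
- For affine $F$, the iterates converge to the level-set flow, through its singularities. For general $F$, they converge as long as a nondegenerate solution exists. For smooth star-shaped data they converge for a short time without this hypothesis (Theorem 6.1).
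- For cubes with spacing $h$ and thin overlap of width $h_{\rm o}$, a small ball of radius $R$ survives about $R^2/(hh_{\rm o})$ random sweeps and half as many cyclic sweeps (Corollary 6.2). Greedy selection cannot improve the order $\rho^{-2}$ (Proposition 6.3).

Energy-minimizing partitions of unity and their link to additive Schwarz operators are known from algebraic multigrid [21]. We use half-relaxed limits [6] and perturbed test functions [8]. The idea of reducing rational normals to flat contact points is due to Morfe [17, 18]. The main new tool is a monotone local clock, driven by the sequence of visited patches, that turns smooth test functions into barriers for the iteration.

We work in function space with the isotropic total variation. We do not identify the limit of the greedy rule. For nonconcave $F$, the limit theorems cover exact patch minimization and the trust-region step with a small acceptance tolerance, but not the acceptance test with zero tolerance; see Section 4.

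### 1.2 Structure of the remainder

Section 2 fixes notation, and Section 3 constructs $\beta$. Section 4 states the algorithm and the solution concept. Section 5 proves the scaling limit. Section 6 derives convergence and iteration counts. Three auxiliary lemmas are proved in Appendix A.

## 2 Notation

We write $\operatorname{BV}_W(\Omega)$ for the $W$-valued functions of bounded variation and $P(E,\Omega)$ for the relative perimeter [15]. The coarea formula reads
$$\operatorname{TV}(w)=\sum_{j=2}^M(w_j-w_{j-1})\,P(\{w\ge w_j\},\Omega).$$
For $x\in\overline\Omega$, $N(x)$ is the set of outer unit normals of supporting hyperplanes at $x$. It is empty for $x\in\Omega$, and its graph is compact.

We set $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\Pi_p=I-p\otimes p/|p|^2$, and $\Delta_Au=\operatorname{div}(A\nabla u)$. The slice of a space-time set $\mathcal A$ at time $t$ is $\mathcal A_t$. The following assumption is in force throughout.

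**Assumption 2.1.** $F:L^1(\Omega)\to\mathbb R$ is continuously differentiable. There is $L$ such that, for all $v,w$ with values in $\operatorname{conv}W$, the function $g[w]:=\alpha^{-1}\nabla F(w)$ is bounded by $L$ and $L$-Lipschitz on $\overline\Omega$, and $\|g[v]-g[w]\|_{L^\infty}\le L\|v-w\|_{L^1}$.

## 3 Relation of Patch Covers to Friction

**Definition 3.1.** A *reference cover* is a tuple $Q=(Q_1,\dots,Q_K)$ of bounded open sets with Lipschitz boundary such that the sets $Q_i+z$, $z\in\mathbb Z^d$, cover $\mathbb R^d$ and have pairwise disjoint closures for each fixed *color* $i$.

We also regard $Q_i$ as a subset of $\mathbb T^d$. We write $Q^k\to Q$ if every compact subset of $Q_i$ eventually lies in $Q_i^k$ and $Q_i^k$ eventually lies in every neighborhood of $\overline{Q_i}$. Regular level sets of smooth functions provide *inner* approximations $Q_i^k\Subset Q_i$ and *outer* approximations $Q_i\Subset Q_i^k$. We fix $\ell$ larger than the diameters of all these sets and put $\beta_0=1/(2K\ell^2)$.

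Let $A\neq0$ be symmetric positive semidefinite. Let $\mathcal V$ be the space of $\theta\in L^2(\mathbb T^d)^K$ with $\theta_i=0$ a.e. outside $Q_i$ and $A^{1/2}\nabla\theta_i\in L^2$. Let $\mathcal P=\{\theta\in\mathcal V\mid\sum_i\theta_i=1\}$. To treat both selection rules at once, set
$$
\hat\theta_i=\theta_i,\quad\kappa=1\quad\text{(random)},\qquad\qquad\hat\theta_i=\theta_1+\dots+\theta_i,\quad\kappa=\tfrac12\quad\text{(cyclic)},
$$
and
$$
a_A(\theta,\phi)=\sum_i\int_{\mathbb T^d}A^{1/2}\nabla\hat\theta_i\cdot A^{1/2}\nabla\phi_i,\qquad\|\theta\|_A^2=\sum_i\int_{\mathbb T^d}|A^{1/2}\nabla\theta_i|^2 .
$$
If $\sum_i\theta_i$ is constant, then pointwise
$$
\sum_iA^{1/2}\nabla\hat\theta_i\cdot A^{1/2}\nabla\theta_i=\kappa\sum_i|A^{1/2}\nabla\theta_i|^2. \tag{3.1}
$$

**Theorem 3.2.**

(a) There is a unique $\theta\in\mathcal P$ such that $a_A(\theta,\phi)$ depends only on $\sum_i\phi_i$ for $\phi\in\mathcal V$. Define a distribution $\mu=\mu(A,Q)$ by $\langle\mu,\sum_i\phi_i\rangle=a_A(\theta,\phi)$. Then
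$$-\Delta_A\hat\theta_i=\mu\ \text{ in }Q_i,\qquad\beta(A,Q):=\langle\mu,1\rangle=\kappa\|\theta\|_A^2 .$$

(b) If $A_k\to A$ and $Q^k\to Q$, then $\mu(A_k,Q^k)\to\mu(A,Q)$ as distributions.

(c) If $A$ is positive definite, then $\mu\in H^{-1}(\mathbb T^d)$, $\mu\ge0$, and $0\le\theta_i\le1$.

(d) If $A=\Pi_\nu$, then $\langle\mu,\psi\rangle\ge\beta_0\int\psi$ for all smooth $\psi\ge0$ on $\mathbb T^d$ with $\Pi_\nu\nabla\psi=0$.

*Proof.* (a) The Poincaré inequality along lines in a top eigendirection of $A$ gives $\|\phi\|_{L^2}\le\ell\|A\|^{-1/2}\|\phi\|_A$. Hence $\mathcal V$ is a Hilbert space. By (3.1), $a_A$ is coercive on $\{\sum_i\phi_i=0\}$, and the Lax–Milgram theorem gives $\theta$.

Fix a smooth partition of unity $\phi^0$ with $\phi_i^0\in C_c^\infty(Q_i)$. Then $\langle\mu,\psi\rangle=a_A(\theta,\psi\phi^0)$ for every smooth $\psi$. Tuples with one nonzero entry give the equation in $Q_i$, and $\phi=\theta$ gives the formula for $\beta$.

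(b) Smooth compactly supported partitions of unity are dense in $\mathcal P$. To see this, localize each entry, translate it into $Q_i$ using the Lipschitz boundary, and mollify. Then restore the sum by replacing $\phi_i$ with $\phi_i+\phi_i^0(1-\sum_l\phi_l)$.

The solutions $\theta^k$ satisfy $\kappa\|\theta^k\|_{A_k}^2=a_{A_k}(\theta^k,\phi^0)$. Thus $\theta^k$ and $A_k^{1/2}\nabla\theta^k$ are bounded in $L^2$. Along a subsequence they converge weakly to $\theta'$ and $A^{1/2}\nabla\theta'$ with $\theta'\in\mathcal P$.

For every smooth compactly supported partition $\phi$, we get $a_A(\theta',\phi)=\lim\beta(A_k,Q^k)$. By density $a_A(\theta',\cdot)$ is constant on $\mathcal P$, so $\theta'=\theta$. Now pass to the limit in $a_{A_k}(\theta^k,\psi\phi^0)$.

(c) The formula for $\mu$ shows $\mu\in H^{-1}$. Write $\beta=\beta(A,Q)>0$, and let $u\in H^1(\mathbb T^d)$ solve $\Delta_Au=\mu-\beta$. Let $R_i$ replace a function on $Q_i$ by the solution of $-\Delta_Av=\beta$ with the same boundary values. Put $S=K^{-1}\sum_iR_i$ in the random case and $S=R_K\cdots R_1$ in the cyclic case. Since $-\Delta_A(u+\hat\theta_i)=\beta$ in $Q_i$, the function $Su-u$ is constant.

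On $H^1/\mathbb R$ with the $A$-inner product, the linear parts of the $R_i$ are orthogonal projections. Their ranges intersect trivially, because a function that is $A$-harmonic in every $Q_i$ is constant. The powers of their average therefore tend to zero strongly by the spectral theorem, and so do the powers of their product by Halperin's theorem [11]. Hence $S^n0\to u$ modulo constants.

Lemma A.1 gives $-\Delta_AS^n0\le\beta$ for all $n$, so $\mu=\beta+\Delta_Au\ge0$. Finally, $\hat\theta_i$ arises from the subsolution $0$ by replacements with right-hand side $\mu$, and the last increment is $\theta_i$. Lemma A.1 gives $\theta_i\ge0$.

(d) The function $\psi$ is constant along lines orthogonal to $\nu$. By (3.1) and the Poincaré inequality on such lines,
$$
\langle\mu,\psi\rangle=a_A(\theta,\psi\theta)=\kappa\int\psi\sum_i|\Pi_\nu\nabla\theta_i|^2\ge\frac\kappa{\ell^2}\int\psi\sum_i\theta_i^2\ge\beta_0\int\psi.\qquad\square
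$$

We call $\beta(\nu):=\beta(\Pi_\nu,Q)$ the *friction*. It is even, continuous, and at least $\beta_0$.

**Proposition 3.3.** The friction $\beta_{\rm rand}$ is given by (1.2), and $\beta_{\rm cyc}\ge\frac12\beta_{\rm rand}$. If $Q$ consists of the $2^d$ axis-parallel cubes of side $\frac12+\delta$ centered at $\{0,\frac12\}^d$, then, uniformly in $\nu$ as $\delta\to0$,
$$
\beta_{\rm rand}(\nu)=\frac{4(d-1)}\delta+O(1),\qquad\beta_{\rm cyc}(\nu)=\frac{2(d-1)}\delta+O(1).
$$

*Proof.* In the random case, Theorem 3.2(a) is the optimality condition for minimizing $\|\cdot\|_A^2$ over $\mathcal P$. In the cyclic case, $\beta$ is half the energy of some element of $\mathcal P$. This proves the first two claims.

For the cubes, let $A$ be positive definite with $\|A\|\le2$. Let $\phi$ be the tensor product of the piecewise linear one-dimensional partitions of unity. Each coordinate direction has two overlap strips of width $\delta$. Hence $\|\phi\|_A^2=4\operatorname{tr}A/\delta+O(1)$.

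We integrate by parts in $a_A(\theta-\phi,\phi)$. The functions $\hat\theta_i-\hat\phi_i$ are bounded by $1$ and vanish outside the strips. The distribution $\Delta_A\phi_i$ has two parts.

- Its absolutely continuous part is $O(\delta^{-2})$ and lives where two strips cross, a set of volume $O(\delta^2)$.
- Its singular part has density $O(\delta^{-1})$ on the strip boundaries. There the trace of $\hat\theta_i-\hat\phi_i$ vanishes except on an area $O(\delta)$.

Thus $\beta(A,Q)=a_A(\theta,\phi)=\kappa\|\phi\|_A^2+O(1)$. Let $A\to\Pi_\nu$. $\square$

## 4 Patch Algorithm and Limit Flow

The *patches* are the sets $D=\rho(Q_i+z)$. The number of patches that meet $\Omega$ is $N_\rho\sim K|\Omega|\rho^{-d}$. Fix numbers $\varepsilon_\rho\in[0,1]$ that tend to $0$ with $\rho$.

**Definition 4.1.** A function $w^+\in\operatorname{BV}_W(\Omega)$ is a *patch step* from $w$ on $D$ if $w^+=w$ outside $D$ and
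$$
\operatorname{TV}(w^+)+(g[w],w^+)_{L^2}\le\operatorname{TV}(v)+(g[w],v)_{L^2}+\varepsilon_\rho\|v-w^+\|_{L^1} \tag{4.1}
$$
for all $v\in\operatorname{BV}_W(\Omega)$ with $v=w$ outside $D$.

There are two main examples.

1. *The first trial step of the trust-region method.* For a fixed initial radius and small $\rho$, the trust region in (TRP) is inactive, so (4.1) holds with $\varepsilon_\rho=0$. If the predicted reduction is zero, keeping $w$ is a patch step. Otherwise the step passes the acceptance test of [2] whenever $F$ is affine or concave. For general $F$, the actual and predicted reductions differ by $O(\rho^{2d})$, so the step passes if the test has an absolute tolerance of this size.
2. *An exact minimizer of $J$ on the patch.* Assumption 2.1 gives (4.1) with $\varepsilon_\rho=O(\rho^d)$.

**Algorithm 1.** Start from a fixed $w^0\in\operatorname{BV}_W(\Omega)$. Visit the patches at *sweep times* $s>0$ according to one of the following schedules, and take any patch step at each visit.

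- **Random.** Every patch is visited at the times of its own independent Poisson process of rate one.
- **Cyclic.** For every $k\in\mathbb N_0$, each patch of color $i$ is visited once during $(k+\frac{i-1}K,k+\frac iK]$, one after another in any order.

Let $w_\rho(t)$ be the iterate at sweep time $s=t/\rho^2$.

The random schedule selects patches independently and uniformly. For both schedules, reaching time $t>0$ takes $(1+o(1))\,tN_\rho\rho^{-2}$ steps.

We state (1.1) for sets; see [10] for the relation to level-set equations. Let $\mathcal A\subset\overline\Omega\times[0,t_*)$ be relatively closed, $t_*\le\infty$. A *jet* of $\mathcal A$ at $(x_0,t_0)\in\mathcal A$, $t_0>0$, is a triple $(\nu,X,c)$ of a unit vector, a symmetric matrix, and a number such that
$$
\nu\cdot(x-x_0)+\tfrac12X(x-x_0)\cdot(x-x_0)-c(t-t_0)\le o(|x-x_0|^2+|t-t_0|)
$$
for $(x,t)\in\mathcal A$ with $t\le t_0$. The jet is *admissible* if $\nu\cdot n<0$ for all $n\in N(x_0)$.

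**Definition 4.2.** Let $g$ be bounded and lower semicontinuous. The set $\mathcal A$ is a *subflow with forcing $g$* if

- **(S1)** there is $C$ with $\operatorname{dist}(x,\mathcal A_{t'})\le C\sqrt{t-t'}$ for all $(x,t)\in\mathcal A$ and $0\le t'<t$;
- **(S2)** every admissible jet satisfies $\beta(\nu)c+\operatorname{tr}(\Pi_\nu X)+g(x_0,t_0)\le0$.

A continuous function $u$ is a *level-set solution* with continuous forcing $g$ if, for all $\lambda$, the sets $\{u\ge\lambda\}$ and $\{u\le\lambda\}$ are subflows with forcings $g$ and $-g$, respectively.

## 5 Convergence Analysis of Algorithm 1

Let $\rho\to0$ along a sequence with $\sum\rho^p<\infty$ for some $p$. Every null sequence has such a subsequence.

For $2\le j\le M$, let $E_\rho^j(t)\subset\overline\Omega$ be the essential support of $\chi_{\{w_\rho(t)\ge w_j\}}$. Let $\mathcal A^j$ be the set of accumulation points of sequences $(x_\rho,t_\rho)$ with $x_\rho\in E^j_\rho(t_\rho)$. Define $\mathcal B^j$ in the same way from $\{w_\rho(t)<w_j\}$. These two sets are closed and cover $\overline\Omega\times[0,\infty)$. Let $g_*(x,t)$ and $g^*(x,t)$ be the lower and upper limits of $g[w_\rho(t')](x')$ as $\rho\to0$ and $(x',t')\to(x,t)$.

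**Theorem 5.1.** The following holds for the cyclic schedule, and almost surely for the random schedule.

(a) $\mathcal A^j_0$ and $\mathcal B^j_0$ are the essential supports of $\chi_{\{w^0\ge w_j\}}$ and $\chi_{\{w^0<w_j\}}$.

(b) $\mathcal A^j$ and $\mathcal B^j$ are subflows with forcings $g_*$ and $-g^*$.

(c) Suppose $|\mathcal A^j_t\cap\mathcal B^j_t|=0$ for all $j$. Then $w_\rho(t_\rho)$ converges in $L^1$, whenever $t_\rho\to t$, to the function $w(t)$ with $\{w(t)\ge w_j\}=\mathcal A^j_t$. Moreover, $g_*(\cdot,t)=g^*(\cdot,t)=g[w(t)]$.

The proof needs five lemmas. By the symmetry $w\mapsto-w$, it suffices to treat $\mathcal A^j$. We fix $j$ and drop it from $\mathcal A^j$ and $E_\rho^j$.

### Barriers for a single step

**Lemma 5.2.** Let $O\supset\overline D$ be open, let $\Phi\in C^2(O)$ have no critical points, and put $\xi=\nabla\Phi/|\nabla\Phi|$. Assume that
$$\operatorname{div}\xi+g[w]>\varepsilon_\rho\ \text{ on }D\cap\Omega,\qquad\xi(x)\cdot n\le0\ \text{ for }x\in O\cap\partial\Omega,\ n\in N(x).$$
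If $\Phi\le h$ a.e. on $\{w\ge w_j\}\cap O\setminus D$, then every patch step satisfies $\Phi\le h$ a.e. on $\{w^+\ge w_j\}\cap D$.

The same conclusion holds for a minimizer $w^+$ of (TRP) with any radius if $\Phi\le h$ a.e. on $\{w\ge w_j\}\cap O$.

*Proof.* For $h'>h$, the set $G=\{w^+\ge w_j\}\cap O\cap\{\Phi>h'\}$ lies in $D$ up to a null set. Let $v=w_{j-1}$ on $G$ and $v=w^+$ elsewhere. For $l\ge j$ and $S=\{w^+\ge w_l\}$, we have $\{v\ge w_l\}=S\setminus G$. The other superlevel sets do not change.

For a.e. $h'$, apply the Gauss–Green formula on $S\cap G$. The outer normal on $\{\Phi=h'\}$ is $-\xi$, and $\partial\Omega$ contributes a nonpositive term. With $S^{(1)}$ the set of density points of $S$, we get
$$
\int_{S\cap G}\operatorname{div}\xi\le P(S,\Omega\cap\{\Phi>h'\})-\mathcal H^{d-1}(S^{(1)}\cap\{\Phi=h'\})=P(S,\Omega)-P(S\setminus G,\Omega).
$$
The coarea formula and (4.1) give $\int(w^+-v)(\operatorname{div}\xi+g[w]-\varepsilon_\rho)\le0$. Hence $|G|=0$.

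In the second case, $w\le v\le w^+$ on $G$. Thus $v$ is feasible for (TRP), and the same argument applies. $\square$

**Lemma 5.3.** There is $C_0$ with the following property. Let $x_0\in\Omega$, $r>0$, and let $\rho$ be small depending on $x_0$ and $r$. Let $w^+$ be a patch step or a minimizer of (TRP) on $D$. Let $r'\ge r/2$, and assume $|x-x_0|\ge r'$ a.e. on $\{w\ge w_j\}\cap O$ for some open $O\supset\overline D$. Then
$$|x-x_0|^2\ge r'^2-C_0\rho^2\quad\text{a.e. on }\{w^+\ge w_j\}\cap D.$$

*Proof.* Pick $x_D\in D\cap\Omega$ and shrink $O$ so that $O\subset B_{\ell\rho}(x_D)$. Let $b=2+(L+1)(\operatorname{diam}\Omega+1)$ and $C_0=b\ell^2$.

If $|x_D-x_0|\ge2b\ell\rho$, take
$$\Phi(x)=-|x-x_0|^2+b\,(|x-x_D|^2-\ell^2\rho^2).$$
On $O$ we have $0<|\nabla\Phi|\le2(\operatorname{diam}\Omega+1)$, so $\operatorname{div}\xi=2(b-1)(d-1)/|\nabla\Phi|>L+1$. Convexity gives $\nabla\Phi\cdot n\le-2\operatorname{dist}(x_0,\partial\Omega)+2b\ell\rho<0$. Apply Lemma 5.2 with $h=-r'^2$.

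Otherwise $O\subset\Omega\cap B_{r/2}(x_0)$, and $\{w\ge w_j\}\cap O$ is null. Apply Lemma 5.2 with $h=-1$ and $\Phi(x)=|x-y|^2$, where $|y-x_D|=2\ell\rho$. $\square$

### Local clocks

Put $T=\lceil|\log\rho|^4\rceil$ and $\Lambda=\lceil(\operatorname{diam}\Omega+2)/\rho\rceil$. We extend the schedule to all patches, $\Lambda$-periodically in $z$. The additional classes follow the same random or cyclic rule, and visits to patches that miss $\Omega$ leave $w$ unchanged. A *chain* is a sequence of visits at increasing times in which consecutive patches have intersecting closures.

Fix one sequence of inner and one of outer approximations of $Q$. For each member $Q'$, fix an even mollifier $\eta\ge0$ supported in $B_{r_0}$. Choose $r_0<\frac14$ so small that $Q_i+B_{r_0}\subset Q_i'$ in the outer case and $Q_i'+B_{r_0}\subset Q_i$ in the inner case. Let $\mathcal N_\rho$ consist of the matrices $\Pi_e+\rho I$, where $e$ runs through a $\rho$-net of the sphere with $O(\rho^{1-d})$ points.

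For $Q'$, $A\in\mathcal N_\rho$, and an integer $0\le k\le\rho^{-3}$, define the *clock* $\sigma(s)\in H^1(\mathbb R^d/\Lambda\mathbb Z^d)$, $k\le s\le k+T$, as follows. Start with $\sigma(k)=0$. Whenever $\rho(Q_i+z)$ is visited, replace $\sigma$ on $Q_i'+z$ by the solution of $-\Delta_A\sigma=\mu(A,Q')$ with the same boundary values. By Theorem 3.2(c) and Lemma A.1,
$$
\sigma\text{ is nondecreasing in }s,\qquad-\Delta_A\sigma\le\mu(A,Q')\text{ everywhere}. \tag{5.1}
$$

**Lemma 5.4.** There is $C_1$ such that the following holds for the cyclic schedule, and almost surely for the random one. For each $Q'$, all sufficiently small $\rho$, and all $A$ and $k$:

- **(R1)** every chain in $(k,k+T]$ has length at most $C_1T$;
- **(R2)** $\|\eta*\sigma(k+T)-T\|_{L^\infty}\le T^{3/4}$.

*Proof.* Let $\theta$ be the partition of unity for $(A,Q')$. For $D'=Q_i'+z$, let $\theta_{D'}$ be the restriction of $\theta_i$ to this one translate.

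**Cyclic schedule.** A chain contains at most one visit per color and sweep, which gives (R1). By Theorem 3.2(a) and induction, a visit to $D'$ adds $\theta_{D'}$ to $\sigma$. Thus $\sigma(k+T)=T$.

**Random schedule.** There are $N'=K\Lambda^d$ patches on the large torus, and the closure of each meets at most $C$ closures. The expected number of chains of length $l$ is at most $N'(CT)^l/l!$. For $l\ge2eCT$, this is at most $N'2^{-l}$.

A visit to $D'$ replaces $\sigma$ by $H_{D'}\sigma+\theta_{D'}$, where $H_{D'}$ is $A$-harmonic replacement. For $\lambda\in\mathbb R$, the maximum principle gives $e^{\lambda H_{D'}\sigma}\le H_{D'}e^{\lambda\sigma}$. Let $M_n$ be the $L^\infty$ norm of $\mathbb E\,e^{\lambda\sigma}$ after $n$ visits. The next patch is independent of $\sigma$, and $H_{D'}$ is linear, preserves order, and fixes constants. Therefore
$$
M_{n+1}\le M_n\Big\|\frac1{N'}\sum_{D'}e^{\lambda\theta_{D'}}\Big\|_{L^\infty}\le M_n\Big(1+\frac{e^\lambda-1}{N'}\Big).
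$$
The last step uses convexity, $0\le\theta_{D'}\le1$, and $\sum\theta_{D'}=1$. The number of visits is Poisson with mean $N'T$, so
$$\mathbb E\,e^{\lambda\sigma(k+T)}\le\exp\big(T(e^\lambda-1)\big)\quad\text{a.e.}$$

Jensen's inequality gives $\sup e^{\lambda\eta*\sigma}\le\|\eta\|_{L^\infty}\int e^{\lambda\sigma}$. Markov's inequality with $\lambda=\pm\frac12T^{-1/4}$ now shows that (R2) fails with probability at most $2\|\eta\|_{L^\infty}\Lambda^de^{-\sqrt T/4}$.

Both failure probabilities are smaller than every power of $\rho$. A union bound over $A$ and $k$ and the Borel–Cantelli lemma finish the proof. $\square$

We call a sequence of schedules with these properties *regular*. From here on the argument is deterministic and applies to every regular sequence.

### Barriers for many sweeps

Let $m$ be a trigonometric polynomial on $\mathbb T^d$ with mean $\bar m$. Let $m_\nu$ be the sum of its Fourier modes with frequency in $\mathbb R\nu$. Then $m_\nu$ is a periodic function of $y\cdot\nu$, and
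$$
m=m_\nu+\Delta_{\Pi_\nu}\chi \tag{5.2}
$$
for a trigonometric polynomial $\chi$.

**Lemma 5.5.** Let $|\nu_0|=1$, $\iota\in\{-1,1\}$, and $0<\varepsilon<\beta_0$. There are a trigonometric polynomial $m$ and $\delta_0>0$ with
$$|\bar m-\beta(\nu_0)|\le\varepsilon,\qquad m_{\nu_0}>0,\qquad m_\nu=\bar m\ \text{ for }0<|\nu-\nu_0|\le\delta_0,$$
and with the following property. Fix $C_2\ge1$ and a number $c$ of sign $\iota$, and let $\rho$ be small. Let $0\le k\le\rho^{-3}$ be an integer, $\hat x\in\overline\Omega$, and $B=B_{\rho T^2}(\hat x)$. Suppose $\Psi\in C^2(B)$ satisfies

1. $C_2^{-1}\le|\nabla\Psi|\le C_2$ and $\big|\nabla\Psi/|\nabla\Psi|-e\big|\le\rho^{1/4}$ on $B$, for a unit vector $e$ with $|e-\nu_0|\le\delta_0$;
2. $\nabla\Psi(x)\cdot n\le-C_2^{-1}$ for $x\in B\cap\partial\Omega$ and $n\in N(x)$;
3. for all $x\in B\cap\Omega$, $|p-\nabla\Psi(x)|\le\rho^{3/4}$, and $k\le s\le k+T$,
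$$\operatorname{tr}(\Pi_pD^2\Psi(x))+c\,m(x/\rho)+g[w_\rho(\rho^2s)](x)\,|\nabla\Psi(x)|\ge0 .$$

If $\hat x\in E_\rho(\rho^2s)$, then
$$
\Psi(\hat x)\le\sup_{E_\rho(\rho^2k)\cap B}\Psi+\rho^2T\cdot\begin{cases}c,&s=k+T,\\ |c|,&k\le s<k+T.\end{cases} \tag{5.3}
$$

*Proof.* **Choice of $m$.** Take an outer approximation $Q'$ if $\iota=1$ and an inner one if $\iota=-1$, with $|\beta(\Pi_{\nu_0},Q')-\beta(\nu_0)|\le\varepsilon/2$. Put $\tilde\mu_A=\eta*\mu(A,Q')$, and choose $m$ with
$$\varepsilon/4\le\iota(\tilde\mu_{\Pi_{\nu_0}}-m)\le\varepsilon/2.$$

For $\psi$ as in Theorem 3.2(d), we get $\int m_{\nu_0}\psi=\int m\psi\ge(\beta_0-\varepsilon/2)\int\psi$. Taking for $\psi$ functions of $m_{\nu_0}$ concentrated near its minimum shows $m_{\nu_0}>0$.

Since $m$ has finitely many frequencies, the condition on $m_\nu$ holds for small $\delta_0$. By Theorem 3.2(b), we may also assume
$$
\iota(\tilde\mu_A-m)\ge\varepsilon/8\qquad\text{whenever }\|A-\Pi_{\nu_0}\|\le3\delta_0. \tag{5.4}
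$$

**Barrier construction.** Choose $A\in\mathcal N_\rho$ with $A=\Pi_e+O(\rho)$. Let $\sigma$ be its clock, put $\tilde\sigma=\eta*\sigma$, and set
$$\Phi_s(x)=\Psi(x)-\tilde c\,\rho^2\,\tilde\sigma(s,x/\rho),\qquad\tilde c=\frac c{1+\iota T^{-1/4}} .$$
By (5.1) and (R2), the integral of $\sigma(s)\ge0$ over any ball of radius $r_0$ is $O(T)$. Hence the first and second derivatives of $\tilde\sigma$ are $O(T)$. It follows that
$$\nabla\Phi_s=\nabla\Psi+O(\rho T),\qquad\Pi_{\nabla\Phi_s}=A+O(\rho^{1/4}).$$

Consider a visit to $D=\rho(Q_i+z)$.

- If $c>0$, then $\tilde\sigma$ does not decrease anywhere. Since $Q'$ is outer, $-\Delta_A\tilde\sigma=\tilde\mu_A$ on $Q_i+z$ after the visit.
- If $c<0$, then $\tilde\sigma$ does not change outside $Q_i+z$, since $Q'$ is inner. By (5.1), $-\Delta_A\tilde\sigma\le\tilde\mu_A$ everywhere.

In both cases $\Phi_s$ does not increase on $B\setminus D$, and $-\tilde c\,\Delta_A\tilde\sigma\ge\tilde c\,\tilde\mu_A$ on $Q_i+z$ after the visit. Let $\xi=\nabla\Phi_s/|\nabla\Phi_s|$ after the visit. On $B\cap D\cap\Omega$, condition 3 and (5.4) give
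$$
|\nabla\Phi_s|(\operatorname{div}\xi+g[w])\ge\operatorname{tr}(\Pi_{\nabla\Phi_s}D^2\Psi)+c\,\tilde\mu_A(x/\rho)+g[w]|\nabla\Psi|-o(1)\ge\frac{|c|\varepsilon}8-o(1).
$$
Together with condition 2, this verifies the assumptions on $\xi$ in Lemma 5.2.

**Propagation.** Let $h$ be any real upper bound for $\Psi$ on $E_\rho(\rho^2k)\cap B$. Start with the closed set $Z=\mathbb R^d\setminus B$. Whenever the closure of a visited patch meets $Z$, add that closure to $Z$.

We claim that $\Phi_s\le h$ a.e. on $\{w_\rho(\rho^2s)\ge w_j\}\setminus Z$ at all times. This holds at $s=k$, and a visit to $D$ preserves it outside $D$. Inside $D$, either $\overline D$ joins $Z$, or Lemma 5.2 applies with $O=\mathbb R^d\setminus Z$.

By (R1), $Z$ stays within distance $C_1T\ell\rho$ of $\mathbb R^d\setminus B$, so it avoids a neighborhood of $\hat x$. Thus $\Phi_s(\hat x)\le h$. Now (R2) and the choice of $\tilde c$ give (5.3). $\square$

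### The viscosity inequality

Let $(\nu,X,c)$ be a jet of $\mathcal A$ at $(x_0,t_0)$. Write $(x',x_d)$ for the coordinates of $x-x_0$ in an orthonormal eigenbasis of $\Pi_\nu X\Pi_\nu$ whose last vector is $\nu$. Let $X_1,\dots,X_{d-1}$ be the tangential eigenvalues. For $\gamma>0$, put
$$c'=c-\gamma,\qquad q(x')=\tfrac12\sum_{i<d}(X_i-\gamma)x_i^2,\qquad f(x,t)=x_d+q(x')-c'(t-t_0).$$
For all small $r$,
$$
f<0\quad\text{on }\mathcal A\cap\big(\overline{B_r(x_0)}\times[t_0-r,t_0]\big)\setminus\{(x_0,t_0)\}. \tag{5.5}
$$
Indeed, suppose $f\ge0$ at a point of this set. Together with the jet inequality this gives $x_d=O(|x'|^2+|t-t_0|)$. The terms of the quadratic form that involve $x_d$ are then negligible, so $f\le-\frac\gamma4(|x'|^2+|t-t_0|)$. This forces $(x,t)=(x_0,t_0)$.

**Lemma 5.6.** Let $\nu_0,\iota,m,\delta_0$ be as in Lemma 5.5. Let $(\nu,X,c)$ be an admissible jet of $\mathcal A$ at $(x_0,t_0)$ with $|\nu-\nu_0|<\delta_0$ and $\iota c>0$. If $\nu\ne\nu_0$ or $\Pi_\nu X\Pi_\nu=0$, then
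$$\bar mc+\operatorname{tr}(\Pi_\nu X)+g_*(x_0,t_0)\le0 .$$

*Proof.* Suppose not. Then there is $g_0<g_*(x_0,t_0)$ with $\omega:=\bar mc+\sum_iX_i+g_0>0$. We choose $\gamma\le\min\{1,|c|/2\}$, then $r$, then $\rho$ small. Implied constants depend on none of the three.

We may assume that (5.5) holds, that $g[w_\rho(t)]\ge g_0$ on $B_r(x_0)\cap\Omega$ for $|t-t_0|\le r$, and that $\nu\cdot n$ is negative and bounded away from zero on $B_r(x_0)\cap\partial\Omega$.

**Test functions.** Let $Z_\lambda$ be the profile of Lemma A.2 for $a=m_\nu$ and speed $c'$. For $z\in\mathbb R^{d-1}$, put $\lambda=|\nabla q(z)|^2/\rho$ and
$$
\Psi_z(x)=\rho Z_\lambda\Big(\frac{x\cdot\nu}\rho\Big)-x_0\cdot\nu+q(x')-\gamma|x'-z|^2-c'\rho^2\chi\Big(\frac x\rho\Big),
$$
with $\chi$ from (5.2). Let $\Psi^\rho=\sup_z\Psi_z$. Since $Z_\lambda-\mathrm{id}$ is uniformly bounded, $\Psi^\rho=x_d+q(x')+O(\rho)$. For the same reason, the supremum may be restricted to $|x'-z|\le C\sqrt{\rho/\gamma}$.

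Fix $\hat x\in B_{r/2}(x_0)\cap\overline\Omega$ and such a $z$ for $\hat x$. We check conditions 1–3 of Lemma 5.5 for $\Psi_z$ with speed $c'$. On $B$ we have $\nabla\Psi_z=Z_\lambda'\nu+O(r)$. This gives the bounds on $|\nabla\Psi_z|$, the closeness of the normal to $\nu_0$, and condition 2.

Write $p=(p',p_d)$. By (5.2), the left side of condition 3 is at least
$$
\frac{Z_\lambda''}\rho\,\frac{|p'|^2}{|p|^2}+c'm_\nu+\sum_iX_i+g_0Z_\lambda'-O(\gamma+r). \tag{5.6}
$$

*Case $\nu\neq\nu_0$.* Here $m_\nu=\bar m$ and $Z_\lambda=\mathrm{id}$. Thus (5.6) is at least $\omega-O(\gamma+r)>0$. The Hessian of $\Psi_z$ is bounded, so the normal varies by $O(\rho T^2)$ on $B$.

*Case $X_i=0$ for all $i$.* Here $p'=\nabla q(z)+O(\sqrt{\gamma\rho})$. Hence
$$|p'|^2/\rho=\lambda+O\big(\sqrt\gamma\,(1+\lambda)\big),\qquad|p|=Z_\lambda'+O(r).$$
We use $(1+\lambda)|Z_\lambda''|\le C$ and the equation for $Z_\lambda$. They bound (5.6) from below by
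$$
\frac{\lambda Z_\lambda''}{Z_\lambda'^2}+c'm_\nu+g_0Z_\lambda'-O(\sqrt\gamma+r)\ge Z_\lambda'\,\omega-O(\sqrt\gamma+r)>0 .
$$
The slope $\nabla_{x'}\Psi_z/\partial_d\Psi_z$ equals $\nabla q(z)/Z_\lambda'+O(\sqrt\rho)$. Its variation on $B$ is at most
$$CT^2\,\frac{\sqrt{\rho\lambda}}{1+\lambda}+O(\sqrt\rho)=o(\rho^{1/4}).$$

In both cases (5.3) holds for $\Psi_z$. Taking the supremum over $z$, it holds for $\Psi^\rho$.

**Contradiction.** Along a subsequence, take $x_\rho\in E_\rho(t_\rho)$ with $(x_\rho,t_\rho)\to(x_0,t_0)$. Use (5.3) to go back to the last integer sweep time, and then repeatedly by $T$ sweeps. At each stage choose a point of $E_\rho$ that attains the supremum up to $\rho^3$. Stop on leaving $B_{r/2}(x_0)\times(t_0-r/2,\infty)$.

There are $O(\rho^{-2})$ stages, each of length $o(1)$. Along them, $\Psi^\rho-c'(t-t_0)$ drops by at most $o(1)$ in total. The end points therefore accumulate at a point of the set in (5.5) at which $f\ge0$. This is impossible. $\square$

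*Proof of Theorem 5.1.* **Initial values and (S1).** Let $x_0\in\Omega$, and suppose $E_\rho(t')$ misses $B_r(x_0)$. The *depth* of a later visit is the length of the longest chain after time $t'$ that ends in it.

By Lemma 5.3 and induction, after a visit of depth $l$ we have $|x-x_0|^2\ge r^2-C_0l\rho^2$ a.e. on $\{w\ge w_j\}\cap D$, as long as $C_0l\rho^2\le r^2/2$. By (R1), depths up to time $t$ are at most $C_1((t-t')\rho^{-2}+2T)$. For small $\rho$, it follows that $E_\rho(t)$ misses $B_{r/2}(x_0)$ whenever $0\le t-t'\le r^2/(4C_0C_1)$. Since $\Omega$ is dense in $\overline\Omega$, this proves (a) and (S1).

**Proof of (S2).** Let $(\nu_0,X,c)$ be an admissible jet at $(x_0,t_0)$. Take $f$ as in (5.5) with $c'\ne0$, and take $m$ from Lemma 5.5 with $\iota=\operatorname{sign}c'$. We perturb $f$ by a term that vanishes uniformly as $\tau\searrow0$, and maximize over $\mathcal A\cap(\overline{B_r(x_0)}\times[t_0-r,t_0])$. By (5.5), the maximizers tend to $(x_0,t_0)$.

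*Suppose $X_i-\gamma\ge0$ for some $i$.* Maximize $f+\tau|x_i|$. After a reflection, assume $x_i\ge0$ at the maximizer. This point also maximizes the smooth function $f+\tau x_i$, whose $i$-th derivative there is at least $\tau$. Its normal therefore differs from $\nu_0$.

*Suppose $X_i-\gamma<0$ for all $i$.* Replace each $x_i^2/2$ in $f$ by $q_\tau(x_i)$, where
$$q_\tau(0)=q_\tau'(0)=0,\qquad q_\tau''(y)=\frac{y^2}{y^2+\tau^2}.$$
The Hessian stays bounded and does not decrease. If $x'\ne0$ at the maximizer, the normal differs from $\nu_0$. If $x'=0$, the Hessian vanishes.

In both cases, division by the norm of the gradient gives a jet at the maximizer. For small $\tau$ it is admissible, and Lemma 5.6 applies to it. Letting $\tau\to0$ and using the lower semicontinuity of $g_*$, we get
$$\bar mc'+\sum_i(X_i-\gamma)+g_*(x_0,t_0)\le0 .$$
Let $\varepsilon\to0$ and then $\gamma\to0$. This proves (b).

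**Proof of (c).** On each compact subset of $\overline\Omega\setminus\mathcal A^j_t$, eventually $w_\rho(t_\rho)<w_j$ a.e. On each compact subset of $\overline\Omega\setminus\mathcal B^j_t$, eventually $w_\rho(t_\rho)\ge w_j$ a.e. This gives convergence in $L^1$, and Assumption 2.1 gives the rest. $\square$

## 6 Convergence of the Iterates and Iteration Counts

We use two explicit subflows with forcing $L$. Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme values of $\beta$. For balls compactly contained in $\Omega$, the subflows are
$$
\overline{B_{R(t)}}\ \text{ with }\ \beta_{\min}R'=-\frac{d-1}R-L,\qquad\overline\Omega\setminus B_{R(t)}\ \text{ with }\ \beta_{\max}R'=-\frac{d-1}R+L<0. \tag{6.1}
$$

Fix Lipschitz functions $u_0^j$ on $\overline\Omega$ with $u_0^j\ge0$ a.e. on $\{w^0\ge w_j\}$ and $u_0^j\le0$ a.e. elsewhere. For the random schedule, the statements below hold almost surely.

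**Theorem 6.1.**

(a) Let $F$ be affine and $g=\alpha^{-1}\nabla F$. There is a unique level-set solution $u^j$ on $\overline\Omega\times[0,\infty)$ with forcing $g$ and initial value $u_0^j$. Moreover,
$$\mathcal A^j\subset\{u^j\ge0\},\qquad\mathcal B^j\subset\{u^j\le0\}.$$
In particular, $\{w_\rho(t)\ge w_j\}\to\{u^j(\cdot,t)>0\}$ in $L^1$ whenever $\{u^j(\cdot,t)=0\}$ is null.

(b) Let $F$ be general. Suppose $w\in C([0,t_*);L^1(\Omega))$ is $W$-valued, and there are level-set solutions $u^j$ with forcing $g[w(t)]$ and initial values $u_0^j$ such that
$$\{w(t)\ge w_j\}=\{u^j(\cdot,t)>0\},\qquad|\{|u^j(\cdot,t)|\le\lambda\}|\le C\lambda\quad\text{for all }\lambda>0 .$$
Then $w_\rho(t)\to w(t)$ in $L^1$ for all $t<t_*$.

(c) Let $F$ be general. Suppose every $\{w^0\ge w_j\}$, $j\ge2$, is a strictly star-shaped $C^2$ domain compactly contained in $\Omega$. Then there is a deterministic $t_*>0$ such that Theorem 5.1(c) applies for all $t\le t_*$. The limit $w$ thus solves (1.1). It depends neither on the realization of the schedule nor on the choice of the patch steps.

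*Proof.* (a) Take a countable dense set of levels $\lambda$ for which $\{u_0^j>\lambda\}$ has finite perimeter. Apply Theorem 5.1 with $W=\{0,1\}$ to these initial sets. This gives pairs of subflows $\mathcal A(\lambda)$, $\mathcal B(\lambda)$, and each pair covers space-time. Lemma A.3 gives $\mathcal A(\lambda)\cap\mathcal B(\lambda')=\emptyset$ for $\lambda>\lambda'$.

As in Urysohn's lemma, $u^j(x,t)=\sup\{\lambda\mid(x,t)\in\mathcal A(\lambda)\}$ is continuous, with
$$\{u^j\ge\lambda\}=\bigcap_{\lambda'<\lambda}\mathcal A(\lambda'),\qquad\{u^j\le\lambda\}=\bigcap_{\lambda'>\lambda}\mathcal B(\lambda').$$
These monotone intersections are subflows. Indeed, the constant in (S1) is uniform, and (S2) follows by maximizing the function $f$ of (5.5) over the approximating sets. Uniqueness and the two inclusions follow from Lemma A.3.

(b) We work on a compact time interval and write $g=g[w(t)]$. Suppose $g-\omega(t)\le g_*\le g^*\le g+\omega(t)$ for a continuous $\omega$. This holds for $\omega=2L$.

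Apply Lemma A.3 to $\mathcal A^j$ and the sublevel sets of $u^j$. Since $u_0^j$ is Lipschitz, we get $u^j(\cdot,t)\ge-C\int_0^t\omega$ on $\mathcal A^j_t$. Likewise $u^j(\cdot,t)\le C\int_0^t\omega$ on $\mathcal B^j_t$. The measure bound now gives
$$\limsup\|w_\rho(t_\rho)-w(t)\|_{L^1}\le C\int_0^t\omega\qquad\text{for }t_\rho\to t.$$
By Assumption 2.1, we may replace $\omega$ with $C\int_0^t\omega$. After $n$ repetitions, $\omega=2L(Ct)^n/n!$, which tends to zero.

(c) **Separation at small times.** Fix $j$ and place the star center of $E=\{w^0\ge w_j\}$ at the origin. Use (S1), and compare with shrinking tangent balls (6.1) by Lemma A.3. For small $h$, the slices $\mathcal A_h$ and $\mathcal B_h$ then lie within distance $Ch$ of $E$ and of its complement, respectively. Hence there are $c_1,\gamma>0$ such that $\mathcal A_h\subset\Omega$ for $h\le\gamma$ and
$$
\operatorname{dist}\big((1-\vartheta)\mathcal A_h,\mathcal B_{h'}\big)\ge c_1\vartheta\qquad\text{for }0<\vartheta\le\tfrac12,\quad h,h'\le2\gamma\vartheta. \tag{6.2}
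$$

Let $t_*\le\gamma/2$. Let $\operatorname{osc}(\tau)$ be the supremum of $g^*(x,t)-g_*(x,t')$ over $x\in\overline\Omega$ and $t,t'\le t_*$ with $|t-t'|\le\tau$. Put $C_3=L\max\{2,(w_M-w_1)d|\Omega|\}$. We show that
$$\operatorname{osc}(2\gamma\vartheta)\le2C_3\vartheta\quad\Longrightarrow\quad\operatorname{osc}(\gamma\vartheta)\le C_3\vartheta .$$
The premise holds for $\vartheta=\frac12$.

**Dilation.** Let $t,t'\le t_*$ with $|t-t'|\le\gamma\vartheta$. Put
$$b=1-\vartheta,\qquad s_1=\min\{b^2t,t'\},\qquad h=t-s_1/b^2,\qquad h'=t'-s_1.$$
Then $0\le h,h'\le2\gamma\vartheta$. The families $s\mapsto b\,\mathcal A_{h+s/b^2}$ and $s\mapsto\mathcal B_{h'+s}$ are subflows with forcings $b^{-1}g_*(x/b,h+s/b^2)$ and $-g^*(x,h'+s)$.

For $s\le s_1$, the two time arguments differ by at most $2\gamma\vartheta$. Lemma A.3 therefore applies with $\omega=(C+2C_3)\vartheta$. If $t_*$ is small, independently of $\vartheta$, then (6.2) gives $b\mathcal A_t\cap\mathcal B_{t'}=\emptyset$.

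**Conclusion.** Put $Y=\mathcal A_t\cup\mathcal A_{t'}$ and $Y'=\mathcal B_t\cup\mathcal B_{t'}$. Then $bY\subset\overline\Omega\setminus Y'\subset Y$, so
$$|Y\cap Y'|\le(1-b^d)|\Omega|\le d|\Omega|\vartheta.$$
Outside $Y\cap Y'$, the $j$-th superlevel sets at times near $t$ and $t'$ eventually agree. Summing over $j$ and using Assumption 2.1 gives $\operatorname{osc}(\gamma\vartheta)\le C_3\vartheta$.

By induction over $\vartheta=2^{-n}$, the bound on $|Y\cap Y'|$ holds for arbitrarily small $\vartheta$. Thus $|\mathcal A_t\cap\mathcal B_t|=0$. Interleaving two regular sequences of runs gives another regular sequence, so their limits coincide. $\square$

The nondegeneracy condition in (b) is of the type used for uniqueness in nonlocal flows [4]. Dilations were used to exclude fattening in [5].

**Corollary 6.2.** Let $W=\{0,1\}$ and $w^0=\chi_{B_R}$, where $B_R\Subset\Omega$ and $LR\le\frac12$. Let $s_\rho$ be the first sweep time at which the iterate vanishes. Then
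$$
\frac{\beta_{\min}R^2}{2(d-1+LR)}\le\liminf\rho^2s_\rho\le\limsup\rho^2s_\rho\le\frac{\beta_{\max}R^2}{2(d-1-LR)} .
$$
For the cubes of Proposition 3.3, with spacing $h=\rho/2$ and overlap width $h_{\rm o}=\delta\rho$, this means
$$
s_\rho=\big(1+O(\delta+LR)+o(1)\big)\,\frac{\kappa R^2}{h\,h_{\rm o}},\qquad\kappa=1\text{ (random)},\quad\kappa=\tfrac12\text{ (cyclic)}.
$$

*Proof.* By Lemma A.3, $\mathcal B$ avoids the first subflow in (6.1) if $R(0)<R$, and $\mathcal A$ avoids the second if $R(0)>R$. Integrate the two differential equations and let $R(0)\to R$. Then insert Proposition 3.3. $\square$

Algorithm 1 thus needs on the order of $\rho^{-d-2}$ subproblems to remove a ball. The greedy method does not lower this order. The next statement concerns it exactly as stated in [2], including its acceptance test.

**Proposition 6.3.** Run block-SLIP with the patches $\rho(Q_i+z)\cap\Omega$. Let $w^0$ be constant on $B_r(x_0)\cap\Omega$ with $x_0\in\Omega$, and let $\rho$ be small. Then $w^n=w^0$ on $B_{r/2}(x_0)\cap\Omega$ for all $n\le r^2/(2C_0\rho^2)$. Changing the control there takes at least $N_\rho r^2/(2C_0\rho^2)$ subproblems.

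*Proof.* At a.e. point, $w^{n+1}$ equals either $w^n$ or a minimizer of (TRP) computed from $w^n$. Apply Lemma 5.3 to $w$ and to $-w$. The squared radius of the ball on which the iterate keeps its value drops by at most $C_0\rho^2$ per outer iteration. Each outer iteration solves a subproblem on every patch. $\square$

## A Auxiliary Results

The first lemma is the classical lifting of subsolutions.

**Lemma A.1.** On a torus, let $A$ be positive definite, $f\in H^{-1}$, $u\in H^1$, and $-\Delta_Au\le f$. Let $D$ be a member of a reference cover, and let $\tilde u\in u+H_0^1(D)$ solve $-\Delta_A\tilde u=f$ in $D$. Then $\tilde u\ge u$, and $-\Delta_A\tilde u\le f$ on the whole torus.

*Proof.* The function $v=\tilde u-u$ solves $-\Delta_Av=f+\Delta_Au\ge0$ in $D$, so $v\ge0$. For smooth $\psi\ge0$, test with $\min\{\psi,v/\delta\}\in H_0^1(D)$. This gives
$$\int_{\{v>\delta\psi\}}A\nabla v\cdot\nabla\psi\le\langle f+\Delta_Au,\psi\rangle.$$
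Let $\delta\to0$. $\square$

**Lemma A.2.** Let $a>0$ be smooth and periodic on $\mathbb R$ with mean $\bar a$, and let $c\ne0$. For each $\lambda\ge0$ there is a smooth increasing $Z_\lambda$ with
$$
\frac{\lambda Z_\lambda''}{Z_\lambda'^2}+ca=c\bar aZ_\lambda',\qquad|Z_\lambda-\mathrm{id}|+Z_\lambda'+\frac1{Z_\lambda'}+(1+\lambda)|Z_\lambda''|\le C .
$$
Here $C$ depends only on $a$ and an upper bound for $|c|$. For constant $a$, one can take $Z_\lambda=\mathrm{id}$.

*Proof.* For $v=1/Z_\lambda'$, the equation reads $\lambda v'=c(a-\bar a/v)$. If $\lambda=0$, take $v=\bar a/a$. If $\lambda>0$, the interval $[\bar a/\max a,\bar a/\min a]$ is forward invariant for $c<0$ and backward invariant for $c>0$. The period map therefore has a fixed point, which gives a periodic solution in this interval.

Integrating over a period shows that $1/v$ has mean one. Thus $Z_\lambda(y)=\int_0^y1/v$ differs from $y$ by a uniformly bounded periodic function. The equation bounds $\lambda|v'|$. At an extremum of $v'$, the differentiated equation gives $a'+\bar av'/v^2=0$, which bounds $|v'|$. $\square$

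The last lemma is an avoidance principle. We include the proof because $\beta$ is only known to be continuous and $\Omega$ may have corners. The use of convexity at the boundary follows [19].

**Lemma A.3.** Let $\mathcal A$ and $\mathcal B$ be subflows with forcings $g_1$ and $g_2$. Let $\omega\ge0$ be continuous, and assume
$$g_1(x,t)+g_2(y,t)\ge-L|x-y|-\omega(t)\qquad\text{for }x\in\mathcal A_t,\ y\in\mathcal B_t,\ t\le t_1 .$$
If $\mathcal A_{t_1}\cap\mathcal B_{t_1}\ne\emptyset$, then $\operatorname{dist}(\mathcal A_0,\mathcal B_0)\le\beta_0^{-1}e^{Lt_1/\beta_0}\int_0^{t_1}\omega$.

*Proof.* The function $\mathsf d(t)=\operatorname{dist}(\mathcal A_t,\mathcal B_t)$ is lower semicontinuous, and it is left-continuous by (S1). If the claim fails, there is a smooth $r>0$ on $[0,t_1]$ with
$$r(0)<\mathsf d(0),\qquad\beta_0r'<-Lr-\omega.$$
Let $t_0>0$ be the first time with $\mathsf d\le r$. Then $\mathsf d(t_0)=r(t_0)$.

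Let $\hat t$ minimize $\mathsf d-r+\gamma/(t_0-t)$ on $[0,t_0)$. As $\gamma\to0$, we have $\hat t\to t_0$ and $\mathsf d(\hat t)\to r(t_0)$. Put
$$R(t)=r(t)-\frac\gamma{t_0-t}-(t-\hat t)^2.$$
Then $\mathsf d-R$ has a strict minimum at $\hat t$, and $R'(\hat t)<r'(\hat t)<0$.

**Doubling of variables.** Fix $x_*\in\Omega$. Over $(x,t)\in\mathcal A$ and $(y,s)\in\mathcal B$, with $t,s$ in a small compact neighborhood of $\hat t$, minimize
$$\Theta=|x-y|-R(t)+\frac{(t-s)^2}{2\tau}+\delta|x-x_*|^2+\delta|y-x_*|^2 .$$
As $\delta\to0$ and then $\tau\to0$, the minimizers satisfy $t,s\to\hat t$ and $|x-y|\to\mathsf d(\hat t)>0$.

Apply the theorem on sums [7, Theorem 3.2] to the zero functions on $\mathcal A$ and $\mathcal B$. It gives elements $(\nabla_{x,t}\Theta,\hat X)$ and $(\nabla_{y,s}\Theta,\hat Y)$ of the closures of their second-order superjets, with
$$-(1+\|D^2\Theta\|)I\le\operatorname{diag}(\hat X,\hat Y)\le D^2\Theta+(D^2\Theta)^2 .$$

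Let $X$ and $Y$ be the spatial blocks, and put $\nu_1=-\nabla_x\Theta/|\nabla_x\Theta|$ and $\nu_2=-\nabla_y\Theta/|\nabla_y\Theta|$. Convexity gives $(y-x)\cdot n\le0$ and $(x-x_*)\cdot n>0$ for $n\in N(x)$. Hence $\nu_1\cdot n<0$, and likewise for $\nu_2$. Admissibility is an open condition, so (S2) passes to these limits of jets:
$$
\beta(\nu_1)\partial_t\Theta-\operatorname{tr}(\Pi_{\nu_1}X)+|\nabla_x\Theta|\,g_1(x,t)\le0,\qquad\beta(\nu_2)\partial_s\Theta-\operatorname{tr}(\Pi_{\nu_2}Y)+|\nabla_y\Theta|\,g_2(y,s)\le0 .
$$

**Passage to the limit.** Let $\delta\to0$ with $\tau$ fixed. All quantities stay bounded. In the limit, $\nu_2=-\nu_1$ and both spatial gradients are unit vectors. Also $X+Y\le0$, because $D^2\Theta$ annihilates simultaneous translations of $x$ and $y$. Since $\beta$ is even, adding the two inequalities gives
$$\beta(\nu_1)R'(t)\ge g_1(x,t)+g_2(y,s).$$
Letting $\tau\to0$ yields $\beta_0r'(\hat t)\ge-L\mathsf d(\hat t)-\omega(\hat t)$. As $\gamma\to0$, this contradicts the choice of $r$. $\square$
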